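# Polynomial Preconditioning without a Curvature Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex functions for which only the location of the Hessian eigenvalues is known. Suppose that one residual polynomial of degree $d$ halves the error in every Newton system. We prove that the Hessians are then spectrally equivalent to each other. On a ball of radius $R$, the equivalence factor is $(2d)^{O(\ln\Lambda)}$, where $\Lambda$ is logarithmic in $R$, in the condition number, and in the Lipschitz constant of the Hessian. The factor does not depend on the dimension, the spectrum may be any compact set, and the order of the exponent is optimal. Thus the curvature matrix required by polynomial preconditioning need not be postulated: any one Hessian can serve as this matrix. As consequences, we obtain a global complexity bound for the classical Newton–CG method in terms of the length of its inner loop, and a global accelerated method for polynomial preconditioners of any degree.

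**Keywords:** convex optimization, polynomial preconditioning, Krylov methods, Hessian stability, rigidity.

## 1 Introduction

**Motivation.** For a compact set $\Sigma\subset(0,\infty)$, let

$$
d(\Sigma)=\min\bigl\{\deg q:\ q\in\mathbb R[s],\ q(0)=1,\ |q|\le \tfrac12 \text{ on }\Sigma\bigr\}. \tag{1}
$$

On a quadratic function with spectrum in $\Sigma$, the Conjugate Gradient Method (CG) halves the error in $d(\Sigma)$ steps. In high dimension, this is optimal among deterministic methods up to a constant factor [14]. The number $d(\Sigma)$ can be exponentially smaller than the square root of the condition number.

Doikov and Rodomanov [4] brought this advantage to nonlinear problems. They assume that the method is given a *curvature matrix* $B$ with

$$
\mu_B B\preceq\nabla^2f(x)\preceq L_B B\qquad\text{for all }x, \tag{2}
$$

and they precondition the gradient by a polynomial in $B$.

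Assumption (2) does two things. It locates the eigenvalues of the Hessians, and it restricts the rotation of their eigenvectors. The quality of a polynomial preconditioner depends only on the eigenvalues. This leads to the following question.

> *If the same polynomial is a good preconditioner for every Hessian of $f$, is $f$ easy to minimize?*

The obstacle is that a direction could be flat at one point and stiff at another. Every Newton system would then be cheap, while the number of Newton steps would be large. We show that the eigenvalue condition itself removes this obstacle, because it implies (2).

**Related Work.** The closest global result is due to Kelner et al. [12]. They treat sums of $m$ functions acting on fixed, unknown, orthogonal subspaces, with $m$ regarded as a constant, and they suggest going beyond such non-interacting components. Oymak [16] studies cyclical steps for a spectrum with two clusters. Goujaud et al. [7] obtain fast rates from spectral gaps, globally for quadratics and locally for other functions. They name the lack of a global nonlinear guarantee as a main limitation.

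Other methods exploit a few large eigenvalues, or their decay [5, 13]. For general strongly convex functions, even methods that receive the whole Hessian must depend polynomially on its Lipschitz constant [1]. Karimireddy, Stich and Jaggi [11] avoid this dependence by *assuming* that the Hessians are spectrally equivalent, a property they call stability. We derive stability from the spectrum. Su, Zhang and Zhao [17] use a different spectral condition, uniform invertibility of the Hessian, to find stationary points of nonconvex functions.

Our proofs build on several classical ideas:

- the inverse function theorems of Hadamard and John [8, 10], and John's principle that an almost isometric map can rotate only slowly [9];
- Zygmund's second-difference estimate [19];
- the interpolation inequality for smooth functions [18];
- a covering argument in the style of Cartan [2];
- the removal of isolated "islands" scale by scale, as used in [6].

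**Contributions.** Let $\Lambda$ be the logarithmic quantity defined in (3) below, and let $d=d(\Sigma)$.

- We prove that any two Hessians are spectrally equivalent with factor $(2d)^{O(\ln\Lambda)}$ (Theorem 3.1). The exponent is doubly logarithmic in the problem parameters. Nothing is assumed about the number, widths, or separation of the components of $\Sigma$.
- We show that the exponent $\ln\Lambda$ cannot be improved (Theorem 3.4).
- We prove that Newton–CG with $d$ inner steps converges globally in $(2d)^{O(\ln\Lambda)}\ln(2/\epsilon)$ iterations (Theorem 4.1).
- Given a polynomial preconditioner of degree $\tau$ and condition number $\beta/\alpha$, we obtain the complexity $(2\tau+2)^{O(\ln\Lambda)}\sqrt{\beta/\alpha}\,\ln(2/\epsilon)$ using gradients only (Theorem 4.2).

| | Extra structure | Spectrum | Guarantee |
|---|---|---|---|
| Doikov, Rodomanov [4] | given curvature matrix | arbitrary | global |
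| Kelner et al. [12] | fixed orthogonal blocks | fixed number of intervals | global |
| Goujaud et al. [7] | continuous Hessian | union of intervals | local |
| This paper | Lipschitz Hessian | arbitrary | global |

*Table 1: Settings in which polynomial acceleration is proved for nonlinear functions.*

## 2 Notation and Assumptions

We minimize $f:\mathbb R^n\to\mathbb R$, with minimizer $x^\star$ and optimal value $f^\star$, and write $H(x)=\nabla^2f(x)$. Norms are Euclidean or spectral, and $\|z\|_B^2=\langle Bz,z\rangle$. We abbreviate $B+\theta I$ to $B+\theta$. The closed $r$-neighborhood of a point or set $Y$ is $\mathbb B(Y,r)$. All constants in $O(\cdot)$ are absolute.

**Assumption 2.1.** For a compact set $\Sigma\subset(0,\infty)$ and some $M\ge0$,

$$
\operatorname{Spec}H(x)\subset\Sigma,\qquad \|H(x)-H(y)\|\le M\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n .
$$

Put $\mu=\min\Sigma$, $L=\max\Sigma$, $\kappa=L/\mu$ and $d=d(\Sigma)$. The polynomial $(1-s/L)^{\lfloor\kappa\rfloor}$ shows that $d\le\kappa$. Define

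$$
\Lambda(R)=\ln\frac{16\,(L+MR)}{\mu}\;>\;e. \tag{3}
$$

For $\theta\ge0$, let $\mathcal K_\theta(R)$ be the smallest number such that

$$
H(y)+\theta\preceq \mathcal K_\theta(R)\,\bigl(H(x)+\theta\bigr)\qquad\text{whenever }\|x-y\|\le R .
$$

Our goal is to bound $\mathcal K_0(R)$. The obvious bound is $\min\{\kappa,\,1+MR/\mu\}$.

**Example 2.2.** Under (2), the Courant–Fischer theorem allows us to take $\Sigma=\bigcup_i[\mu_B\lambda_i(B),L_B\lambda_i(B)]$. The matrix $B$ may be unknown.

**Example 2.3.** Let $\Sigma=[1,2]\cup[\kappa/2,\kappa]$ with $\kappa\geq4$. The polynomial $(1-s/2)(1-s/\kappa)^{\lceil\log_2\kappa\rceil}$ gives $d=O(\ln\kappa)$.

**Example 2.4.** Let $\Sigma=\bigcup_{i=0}^{m-1}2^i\,[1,1+2^{-m^2}]$. The polynomial $\prod_i(1-s/2^i)$ gives $d\le m$, whereas $\sqrt\kappa\approx2^{m/2}$. This set has many components, and the endpoints of each gap differ by a factor less than two.

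## 3 Rigidity of the Hessians

### 3.1 Main Result

**Theorem 3.1.** *There is an absolute constant $C$ such that, under Assumption 2.1, for every $R>0$,*

$$
\boxed{\ \mathcal K_0(R)\;\le\;\Lambda(R)^{\,C\ln(2d)}\;=\;(2d)^{\,C\ln\Lambda(R)}.\ }
$$

Hence (2) holds on $\mathbb B(x_0,R)$ with $B=H(x_0)$ and $L_B=1/\mu_B=\mathcal K_0(R)$, for any point $x_0$. For fixed $d$, the bound is polylogarithmic in $\kappa$ and $MR/\mu$.

The proof has two ingredients, which we state next. All proofs are in the appendix.

### 3.2 Thin Spectra

The first ingredient says that a function is almost quadratic if some monic polynomial is small on its Hessian spectrum. It is a quantitative statement about sets of small logarithmic capacity.

**Theorem 3.2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $h:\mathbb R^n\to\mathbb R$ have an $M$-Lipschitz Hessian whose spectrum always lies in a compact set $S\subset[0,1]$. Suppose that $t_1,\dots,t_N\in[0,1]$, $N\geq1$, and $\delta\in(0,1)$ satisfy*

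$$
\prod_{k=1}^N|t-t_k|\le\delta^N\qquad\text{for all }t\in S. \tag{4}
$$

*Then, for all $x,y$,*

$$
\|\nabla^2h(x)-\nabla^2h(y)\|\le\delta^{c_1}\,\Bigl[\ln\bigl(16N(1+M\|x-y\|)\bigr)\Bigr]^{C_1}.
$$

To see the mechanism, take a narrow, isolated cluster of eigenvalues and a number $\lambda$ just outside it. The map $x\mapsto\lambda x-\nabla h(x)$ is globally invertible. After scaling, the Jacobian of its inverse is close to the spectral projector $\Pi$ of the cluster. Since $2\Pi-I$ is orthogonal, we obtain an almost isometric gradient map. Such a map is rigid, so $\Pi$ is almost constant.

The difficulty is that clusters need not be isolated. Under (4), a wide interval of $S$ can be surrounded by a dense family of much thinner ones. We therefore freeze the projectors of the thinnest clusters first, subtract them, and continue through $O(\ln 2N)$ scales.

### 3.3 Passing Between Scales

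Theorem 3.2 controls absolute errors, while Theorem 3.1 concerns relative errors over the whole range $[\mu,L]$. To connect them, we use the matrices

$$
G_\Theta(x)=H(x)\bigl(H(x)+\Theta\bigr)^{-1}.
$$

Up to the factor $\Theta$, these are the Hessians of a Moreau envelope of $f$. If they are almost constant, then the shift $\Theta$ can be reduced at almost no cost.

**Lemma 3.3.** *Let $\Theta\ge\mu$, $T\ge1$ and $\omega\in(0,1]$. Suppose that $\|G_\Theta(x)-G_\Theta(y)\|\le\omega$ whenever $\|x-y\|\le4\kappa R$. Then*

$$
\mathcal K_{\Theta/T}(R)\le\Bigl(1+\frac1T+O\bigl(\Lambda(R)\,T^{3/2}\omega^{1/3}\bigr)\Bigr)\,\mathcal K_\Theta(4\kappa R).
$$

We reduce the shift from $L$ to $\mu$ in steps of ratio $\Lambda=\Lambda(R)$. A polynomial of degree $d$ forces the spectrum to be thin at all but $O(\ln2d)$ of these steps. Each exceptional step costs a factor $\Lambda$, and all the others together cost a constant.

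### 3.4 Tightness

**Theorem 3.4.** *There is an absolute constant $\rho_0$ such that, for all integers $\rho\ge\rho_0$ and $2\le m\le\rho$, there exist $f\in C^\infty(\mathbb R^m)$ satisfying Assumption 2.1 and $R>0$ with*

$$
d<2^m,\qquad \Lambda(R)\le\rho^6,\qquad \mathcal K_0(R)\ge\rho^{m-1}.
$$

For these parameters, Theorem 3.1 gives $\mathcal K_0(R)\le\rho^{O(m)}$. So, in this range, the worst-case value of $\ln\mathcal K_0$ has exact order $\ln d\cdot\ln\Lambda$.

## 4 Preconditioned Methods

### 4.1 Krylov Subspace Preconditioning

The first method needs no problem constants, only a number $D$ of inner steps.

**Algorithm 1.** Choose $x_0$ and $D\geq1$. For $k=0,1,\dots$:

1. Set $g_k=\nabla f(x_k)$, and let $B_k$ be the Hessian at any of the points $x_0,\dots,x_k$.
2. Using $D$ steps of CG, compute the minimizer $h_k$ of $\langle g_k,h\rangle+\frac12\|h\|_{B_k}^2$ over $\operatorname{span}\{g_k,B_kg_k,\dots,B_k^{D-1}g_k\}$.
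3. Set $x_{k+1}=x_k+t_kh_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x_k+th_k)\le f(x_k)+\frac t2\langle g_k,h_k\rangle$.

With $B_k=H(x_k)$, this is Newton–CG [3]. With $B_k=H(x_0)$, it is the Krylov method of [4] with a line search.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $D\ge d$, and let $R$ be the diameter of $\{x:f(x)\le f(x_0)\}$. Then*

$$
f(x_{k+1})-f^\star\le\Bigl(1-\tfrac38\,(2d)^{-2C\ln\Lambda(R)}\Bigr)\bigl(f(x_k)-f^\star\bigr).
$$

Thus a spectrum that makes the inner loop of Newton–CG short also bounds the number of outer iterations.

### 4.2 Fast Gradient Method

**Theorem 4.2.** *Let Assumption 2.1 hold, let $\|x_0-x^\star\|\le R_0$, and let $\epsilon\in(0,1)$. Suppose that a polynomial $p$ of degree $\tau$ satisfies*

$$
0<\alpha\le s\,p(s)\le\beta\qquad\text{for all }s\in\Sigma .
$$

*Given $p,\alpha,\beta,\mu,L,M,R_0$, one can find $x$ with $f(x)-f^\star\le\epsilon LR_0^2$ using*

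$$
(2\tau+2)^{O(\ln\Lambda(R_0))}\,\sqrt{\frac\beta\alpha}\,\ln\frac2\epsilon
$$

*evaluations of $\nabla f$, and no other access to $f$.*

The method is the Fast Gradient Method, preconditioned by a polynomial in $H(x_0)$. It keeps the factor $\sqrt{\beta/\alpha}$ of [4] without being given a curvature matrix.

### 4.3 Discussion

For every compact $\Sigma$, the gradient complexity of the nonlinear class is at most $(2d)^{O(\ln\Lambda)}\ln(2/\epsilon)$, while quadratics already need order $d$ steps to halve the error. In Example 2.4, with $\ln(1+MR_0/\mu)$ polynomial in $m$, our factor is $\exp(O(\ln^2m))$. The usual factor $\sqrt\kappa$ is exponential in $m$.

The results have three limitations.

- Assumption 2.1 is global, and the proof uses it far outside the ball on which the conclusion is drawn.
- The absolute constants are large, and we work in exact arithmetic.
- Theorem 3.4 concerns the equivalence factor and is not a lower bound for algorithms. We do not know whether the gradient complexity is always polynomial in $d$ and $\Lambda$.

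## A Proofs

### A.1 Auxiliary Lemmas

In this subsection, $U:\mathbb R^n\to\mathbb R^n$ has an $M'$-Lipschitz Jacobian $DU$. The first two lemmas are classical.

**Lemma A.1** ([8, 10]). *Suppose that the singular values of $DU$ lie in $[a,b]$, $a>0$, on $\mathbb B(v_0,\rho)$. Then $\|U(v)-U(v')\|\ge a\|v-v'\|$ on the open ball of radius $a\rho/b$ around $v_0$. If the bounds hold everywhere, then $U$ is a diffeomorphism with a $1/a$-Lipschitz inverse.*

*Proof.* For $\|p-U(v_0)\|<a\rho$, solve $\dot v=DU(v)^{-1}(p-U(v_0))$ from $v_0$. The solution stays in the ball until time $1$. Its endpoint $V(p)$ is continuous in $p$ and satisfies $U(V(p))=p$. Hence $DV=(DU)^{-1}\circ V$, and $V$ is $1/a$-Lipschitz. On the smaller ball, $V\circ U$ is defined. Its fixed points form a closed set containing $v_0$, which is open because $U$ is locally injective. So $V\circ U$ is the identity there. For the last claim, let $\rho\to\infty$. ∎

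**Lemma A.2** (after [19]). *Suppose that $\|U(v+u)+U(v-u)-2U(v)\|\le\eta\|u\|$ whenever $v\pm u\in\mathbb B(v_0,2\rho)$. Then, for $v\in\mathbb B(v_0,\rho)$ and every integer $k\ge0$,*

$$
\|DU(v)-DU(v_0)\|\le(k+2)\eta+2^{-k}M'\rho .
$$

*Proof.* Fix $\|u\|=\rho$, and put $\Delta_t(v)=(U(v+tu)-U(v))/t$. For $t\le1$, the hypothesis gives $\|\Delta_t(v)-\Delta_{t/2}(v)\|\le\eta\rho/2$. Also, $\|\Delta_{2^{-k}}(v)-DU(v)u\|\le2^{-k}M'\rho^2/2$. The same bounds hold at $v_0$. Finally, the pairs $(v+u,v_0)$ and $(v,v_0+u)$ have the same midpoint, so $\|\Delta_1(v)-\Delta_1(v_0)\|\le2\eta\rho$. Add these estimates. ∎

**Lemma A.3.** *Let $U=\nabla\varphi$. Suppose that the singular values of $DU$ lie in $[1-\eta,1+\eta]$ on $\mathbb B(v_0,6\rho)$, where $\eta\le1/3$. Then, for $v\in\mathbb B(v_0,\rho)$ and every integer $k\ge0$,*

$$
\|DU(v)-DU(v_0)\|\le16(k+2)\eta+2^{-k}M'\rho .
$$

*Proof.* Put $b=1+\eta$. For $v,v'$ at distance less than $3\rho$ from $v_0$, let $s=v'-v$, $g=U(v')-U(v)$, and

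$$
A(v,v')=\varphi(v')-\varphi(v)-\tfrac12\langle U(v)+U(v'),s\rangle .
$$

Lemma A.1 gives $\|g\|\ge(1-\eta)\|s\|$. The point $z=\frac12(v+v')+\frac g{2b}$ lies in the ball with diameter $[v,v']$, hence in $\mathbb B(v_0,6\rho)$. Therefore

$$
\varphi(v')+\langle U(v'),z-v'\rangle-\tfrac b2\|z-v'\|^2\le\varphi(z)\le\varphi(v)+\langle U(v),z-v\rangle+\tfrac b2\|z-v\|^2 .
$$

Rearranging, and using the antisymmetry of $A$, we get

$$
|A(v,v')|\le\frac{b^2\|s\|^2-\|g\|^2}{4b}\le\eta\|s\|^2 .
$$

Let $v\pm u\in\mathbb B(v_0,2\rho)$ and $\|w\|=\|u\|$. Then $\|v-v_0\|+\|u\|\le2\sqrt2\rho<3\rho$. Summing $A$ around the triangle $v,\ v+u,\ v+w$ gives

$$
\bigl|\langle U(v+u)-U(v),w\rangle-\langle U(v+w)-U(v),u\rangle\bigr|\le2\eta\bigl(\|u\|^2+\|w\|^2+\|u-w\|^2\bigr).
$$

Add the same inequality for $-u$ and maximize over $w$. This yields $\|U(v+u)+U(v-u)-2U(v)\|\le16\eta\|u\|$. Now apply Lemma A.2. ∎

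### A.2 Proof of Theorem 3.2

Write $G=\nabla^2h$, and fix $x_0$ and $R>0$. Put

$$
\Lambda_1=\ln\bigl(16N(1+MR)\bigr),\qquad C_0=5+10\sum_{j\ge1}(2/3)^j\bigl((j+1)^2+1\bigr),\qquad c_1=\frac1{C_0+1},\qquad\varepsilon=\delta^{c_1}.
$$

Since $\|G(x)-G(x_0)\|\le1$, we may assume $\varepsilon\le\Lambda_1^{-C_1}$. We take $C_1$ large, so in particular $\varepsilon\le1/100$. We will prove that $\|G(x)-G(x_0)\|\le2\varepsilon$ on $\mathbb B(x_0,R)$.

Let $\ell=O(\ln2N)$ be the smallest integer with $5(2/3)^\ell\le1/N$. For $1\le j\le\ell$, define

$$
\eta_j=\varepsilon^{j^2+1},\qquad w_0=1,\qquad r_j=\eta_jw_{j-1},\qquad w_j=\eta_jr_j .
$$

**Step 1: covering the spectrum.** Call $t\in S$ *$j$-heavy* if $\mathbb B(t,w_j/2)$ contains at least a fraction $5(2/3)^j$ of the roots $t_k$. Suppose that $t$ is not $j$-heavy for any $1\le j\le\ell$. Then no root is within $w_\ell/2$ of $t$, and

$$
\frac1N\sum_k\ln\frac1{|t-t_k|}\le\ln\frac2{w_1}+\sum_{j=1}^{\ell-1}5(2/3)^j\ln\frac{w_j}{w_{j+1}}\le C_0\ln\frac1\varepsilon<\ln\frac1\delta .
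$$

This contradicts (4). Let $Z_j$ be a maximal set of $j$-heavy points with pairwise distances greater than $w_j$, and let $Z_0=\emptyset$. Then

$$
|Z_j|\le\tfrac15(3/2)^j,\qquad S\subset\bigcup_{j=1}^{\ell}\mathbb B(Z_j,w_j).
$$

**Step 2: removing isolated clusters.** We construct sets $S=S_\ell\supset\dots\supset S_0$ and finite sets $Y_j\subset S$ such that

$$
S_j\subset\mathbb B(Y_j,2w_j)\cup W_j,\qquad W_j=\bigcup_{i<j}\mathbb B(Z_i,w_i+w_j),\qquad|Y_j|\le\tfrac45(3/2)^j. \tag{5}
$$

Start with $Y_\ell=Z_\ell$. Given (5) for $j\ge1$, assign each $y\in Y_j$ to the first case that applies.

(a) *The interval $\mathbb B(y,w_{j-1}/2)$ meets $W_j$.* Since $3w_j\le w_{j-1}/2$, we have $\mathbb B(y,2w_j)\subset\bigcup_{i<j}\mathbb B(Z_i,w_i+w_{j-1})$.

(b) *This interval contains another point of $Y_j$.* Among such $y$, choose a maximal subset $Y'$ with pairwise distances greater than $w_{j-1}$. Then $|Y'|\le|Y_j|/2$, and $\mathbb B(y,2w_j)\subset\mathbb B(Y',2w_{j-1})$ for all such $y$.

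(c) *Otherwise,* call $\mathcal C=S_j\cap\mathbb B(y,2w_j)$ a *cluster of level $j$* with center $y_{\mathcal C}=y$. By (5),

$$
\operatorname{dist}(y_{\mathcal C},\,S_j\setminus\mathcal C)\ge w_{j-1}/4. \tag{6}
$$

Obtain $S_{j-1}$ by removing all clusters of level $j$ from $S_j$, and put $Y_{j-1}=Y'\cup Z_{j-1}$. The inclusion in (5) is preserved. So is the cardinality bound, because $\frac25(3/2)^j+\frac15(3/2)^{j-1}=\frac45(3/2)^{j-1}$.

At the end, $|Y_0|<1$, so $S_0=\emptyset$. Thus the clusters partition $S$, and at most $(3/2)^j$ of them have level $j$.

**Step 3: freezing the projectors.** Let $\Pi_{\mathcal C}(x)$ be the spectral projector of $G(x)$ for the cluster $\mathcal C$, and put $R_j=(12/w_\ell)^{j-1}R$. We prove by descending induction on $j$ that every cluster of level $j$ satisfies

$$
\|\Pi_{\mathcal C}(x)-\Pi_{\mathcal C}(x_0)\|\le\varepsilon^{j^2}\qquad\text{on }\mathbb B(x_0,R_j). \tag{7}
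$$

Fix such a cluster. Below, $\mathcal C'$ ranges over the clusters of levels $i>j$. There are none when $j=\ell$.

Choose $r\in[r_j,2r_j]$ such that $\lambda=y_{\mathcal C}+r$ satisfies $|\lambda-y_{\mathcal C'}|\ge6^{-i}r_j$ for every $\mathcal C'$ of level $i$. This is possible because the excluded values have total length at most $2r_j\sum_{i\ge2}4^{-i}<r_j$.

Put $\phi(t)=r/(\lambda-t)$. From (6) and $w_i/r_j\le\eta_j\eta_i^2$, we obtain:

- On $\mathcal C$: $\ |\lambda-t|\ge r_j/2$ and $|\phi(t)-1|\le4\eta_j$.
- On $S_j\setminus\mathcal C$: $\ |\lambda-t|\ge w_{j-1}/8$ and $|\phi(t)|\le16\eta_j$.
- On $\mathcal C'$: $\ |\lambda-t|\ge6^{-i}r_j/2\ge2w_i$ and $|\phi(t)-\phi(y_{\mathcal C'})|\le8\cdot36^iw_i/r_j\le\eta_j$.

In particular, $\operatorname{dist}(\lambda,S)\ge w_\ell$, and for every $x$,

$$
\Bigl\|\phi(G(x))-\Pi_{\mathcal C}(x)-\sum_{\mathcal C'}\phi(y_{\mathcal C'})\Pi_{\mathcal C'}(x)\Bigr\|\le16\eta_j .
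$$

Let $E=\sum_{\mathcal C'}\phi(y_{\mathcal C'})\Pi_{\mathcal C'}(x_0)$, a constant symmetric matrix. We have $|\phi(y_{\mathcal C'})|\le2\cdot6^i$ and $\varepsilon^{i^2}\le\eta_j\varepsilon^i$. By the induction hypothesis, replacing the sum above by $E$ changes it by at most $2\eta_j\sum_{i\ge2}(9\varepsilon)^i\le\eta_j$ on $\mathbb B(x_0,R_{j+1})$. Hence

$$
\|\phi(G(x))-E-\Pi_{\mathcal C}(x)\|\le17\eta_j\qquad\text{on }\mathbb B(x_0,R_{j+1}). \tag{8}
$$

The Jacobian of $\Psi(x)=\lambda x-\nabla h(x)$ has singular values in $[w_\ell,2]$ everywhere. By Lemma A.1, $\Psi$ has a $1/w_\ell$-Lipschitz inverse $X$. Define

$$
U(v)=2rX(v)-(I+2E)v,\qquad\text{so that}\qquad DU(v)=2\bigl[\phi(G(X(v)))-E\bigr]-I .
$$

This Jacobian is symmetric, so $U$ is a gradient. It is also $M/w_\ell^3$-Lipschitz.

Let $v_0=\Psi(x_0)$. The map $X$ sends $\mathbb B(v_0,12R_j)$ into $\mathbb B(x_0,R_{j+1})$. On the former ball, (8) shows that $DU(v)$ is within $34\eta_j$ of the orthogonal matrix $2\Pi_{\mathcal C}(X(v))-I$. Also, $\Psi$ sends $\mathbb B(x_0,R_j)$ into $\mathbb B(v_0,2R_j)$. Lemma A.3 with $\rho=2R_j$ now gives, on $\mathbb B(x_0,R_j)$,

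$$
2\|\Pi_{\mathcal C}(x)-\Pi_{\mathcal C}(x_0)\|\le68\eta_j+544(k+2)\eta_j+2^{1-k}MR_j/w_\ell^3 .
$$

Since $\ln(1/w_\ell)=O(\ell^3\ln\frac1\varepsilon)$, the last term is at most $\eta_j$ for some $k=O(\Lambda_1^4\ln\frac1\varepsilon)$. Therefore

$$
\|\Pi_{\mathcal C}(x)-\Pi_{\mathcal C}(x_0)\|\le300(k+3)\,\varepsilon\cdot\varepsilon^{j^2}.
$$

The factor $300(k+3)\varepsilon=O(\Lambda_1^4\sqrt\varepsilon)$ is at most $1$ if the absolute constant $C_1$ is large enough. This proves (7).

**Step 4: summation.** For every $x$, we have $\|G(x)-\sum_{\mathcal C}y_{\mathcal C}\Pi_{\mathcal C}(x)\|\le2w_1=2\varepsilon^4$. By (7), on $\mathbb B(x_0,R)$,

$$
\|G(x)-G(x_0)\|\le4\varepsilon^4+\sum_{j\ge1}(3/2)^j\varepsilon^{j^2}\le2\varepsilon .\qquad∎
$$

### A.3 Proof of Lemma 3.3

Write $G=G_\Theta$ and $K=\mathcal K_\Theta(4\kappa R)\geq1$. Define

$$
\Phi(x,v)=f(x)+\tfrac\Theta2\|x-v\|^2,\qquad X(v)=\arg\min_x\Phi(x,v),\qquad f_\Theta(v)=\Phi(X(v),v).
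$$

The map $X$ is the inverse of the $2\kappa$-Lipschitz map $x\mapsto x+\nabla f(x)/\Theta$. It is nonexpansive, and

$$
DX(v)=\Theta\bigl(H(X(v))+\Theta\bigr)^{-1},\qquad\nabla^2f_\Theta(v)=\Theta\,G(X(v)). \tag{9}
$$

In particular, $DX$ and $\nabla^2f_\Theta/\Theta$ are $M/\Theta$-Lipschitz. Fix $x_0=X(v_0)$, and put $B=H(x_0)$ and $A=\Theta G(x_0)$.

**Step 1: second differences of $X$.** Let $v\pm u\in\mathbb B(v_0,4\kappa R)$. Put $x_\pm=X(v\pm u)$, $\bar x=\frac12(x_++x_-)$ and $z=\frac12(x_+-x_-)$. The points $x_\pm$, $\bar x$ and $X(v)$ lie in $\mathbb B(x_0,4\kappa R)$. By (9),

$$
\tfrac12\bigl[f_\Theta(v+u)+f_\Theta(v-u)\bigr]\le f_\Theta(v)+\tfrac12\|u\|_A^2+\tfrac12\Theta\omega\|u\|^2 .
$$

For $|t|\le1$, the second derivative of $t\mapsto\Phi(\bar x+tz,v+tu)$ equals

$$
\|z\|^2_{H(\bar x+tz)}+\Theta\|z-u\|^2\;\ge\;\Theta\langle G(\bar x+tz)u,u\rangle\;\ge\;\|u\|_A^2-\Theta\omega\|u\|^2 .
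$$

The first inequality follows by minimizing the quadratic form over $z$ with the matrix held fixed. Combining the two displays gives $\Phi(\bar x,v)\le f_\Theta(v)+\Theta\omega\|u\|^2$.

On the other hand, $H+\Theta\succeq(B+\Theta)/K$ on the ball, so $\Phi(\bar x,v)\ge f_\Theta(v)+\frac1{2K}\|\bar x-X(v)\|^2_{B+\Theta}$. Hence

$$
\|X(v+u)+X(v-u)-2X(v)\|_{B+\Theta}\le3\sqrt{K\Theta\omega}\,\|u\| .
$$

**Step 2: a mixed bound.** Let $x=X(v)\in\mathbb B(x_0,R)$ and $H=H(x)$. Apply Lemma A.2 to $(B+\Theta)^{1/2}X$ with $\rho=2\kappa R$. Here

$$
M'\rho=\sqrt{L+\Theta}\,(M/\Theta)\,2\kappa R\le\sqrt\Theta\,e^{3\Lambda(R)}.
$$

With $k=\lceil\log_2(e^{3\Lambda(R)}/\sqrt\omega)\rceil$, we obtain

$$
\bigl\|(B+\Theta)^{1/2}\bigl(DX(v)-DX(v_0)\bigr)\bigr\|\le\sigma\sqrt{K\Theta},\qquad\sigma=(3k+7)\sqrt\omega=O\bigl(\Lambda(R)\,\omega^{1/3}\bigr).
$$

By (9), $DX(v)-DX(v_0)=\Theta(B+\Theta)^{-1}(B-H)(H+\Theta)^{-1}$. Using also $B+\Theta\preceq K(H+\Theta)$, we get, for all $z,z'$,

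$$
|\langle(B-H)z,z'\rangle|\le\sigma K\,\Theta^{-1/2}\|(H+\Theta)z\|\,\|z'\|_{H+\Theta}. \tag{10}
$$

**Step 3: splitting the spectrum.** Put $\theta=\Theta/T$, and take any $z$ with $\|z\|_{H+\theta}=1$. Write $z=z_1+z_2$, where $z_1$ is the projection onto the eigenvectors of $H$ with eigenvalues at most $T\Theta$. Then

$$
\langle(B-H)z_2,z_2\rangle\le(K-1)\|z_2\|^2_{H+\Theta}\le(K-1)(1+1/T).
$$

Since $H+\Theta\preceq T(H+\theta)$, inequality (10) gives

$$
\langle(B-H)z_1,z+z_2\rangle\le\sigma K\sqrt{2T}\,\|z_1\|_{H+\Theta}\cdot2\|z\|_{H+\Theta}\le3\sigma KT^{3/2}.
$$

The two left-hand sides sum to $\langle(B-H)z,z\rangle$. Thus $\|z\|^2_{B+\theta}\le K(1+1/T+3\sigma T^{3/2})$. The points $x_0$ and $x\in\mathbb B(x_0,R)$ were arbitrary. ∎

### A.4 Proof of Theorem 3.1

**Step 1: the polynomial.** Let $q(s)=\prod_{k=1}^d(1-s/s_k)$ attain (1). Replacing each root $s_k\in\mathbb C$ by $\max\{|s_k|,\mu\}$ does not increase $|q|$ on $[\mu,\infty)$. So we may assume that all roots are real and $s_k\ge\mu$. For $\theta>0$, define

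$$
\gamma(\theta)=\ln\bigl(2q(-\theta)\bigr),\qquad\nu(\theta)=\frac{d\gamma}{d\ln\theta}=\sum_k\frac\theta{\theta+s_k}\in(0,d).
$$

Since $\nu$ increases, $\gamma$ is increasing and convex in $\ln\theta$. From $\frac12\ge q(\mu)\ge1-\sum_k\mu/s_k$, we get $q(-\theta)\ge\sum_k\theta/s_k\ge\theta/(2\mu)$. That is,

$$
\gamma(\theta)\ge\ln(\theta/\mu). \tag{11}
$$

**Step 2: good and bad scales.** Put

$$
\Lambda=\Lambda(R),\qquad J=\lceil\ln\kappa\rceil\le\Lambda,\qquad\theta_i=\mu\Lambda^i,\qquad R_i=(4\kappa)^iR,\qquad K_i=\mathcal K_{\theta_i}(R_i).
$$

Then $\theta_J\geq L$, and $\Lambda(R_i)\le2\Lambda^2$ for $i\le J$. Directly from the definitions,

$$
\mathcal K_0(R)\le2K_0,\qquad K_{i-1}\le\Lambda K_i,\qquad K_J\le2. \tag{12}
$$

Let $b\ge4$ be an absolute integer, to be chosen below. Call $i\in\{1,\dots,J\}$ *good* if $\gamma(\theta_{i+b})\ge6b\,\nu(\theta_{i+b})\ln\Lambda$, and *bad* otherwise. If $i$ is bad, then (11) and convexity give

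$$
b\ln\Lambda\le\gamma(\theta_{i+b})\le6bd\ln\Lambda,\qquad\gamma(\theta_{i+b+1})\ge\Bigl(1+\frac1{6b}\Bigr)\gamma(\theta_{i+b}).
$$

Hence there are at most $1+7b\ln(6d)$ bad indices.

**Step 3: good scales have thin spectra.** Let $i$ be good. Put $\Theta=\theta_i$ and $\Theta_1=\Theta\Lambda^b$, and evaluate $\gamma,\nu$ at $\Theta_1$. For $s\in\Sigma$ with $s\le\Theta_1$,

$$
\sum_k\ln\frac{s_k+\Theta_1}{|s_k-s|}=\ln\frac{q(-\Theta_1)}{|q(s)|}\ge\gamma .
$$

A root $s_k>2\Theta_1$ contributes at most $2\Theta_1/(s_k-\Theta_1)\le6\Theta_1/(s_k+\Theta_1)$. So all such roots contribute at most $6\nu$. Denote the other roots by $s_1,\dots,s_{d'}$, and note that $d'\le3\nu$. Then

$$
\sum_{k\le d'}\ln\frac{3\Theta_1}{|s_k-s|}\ge(6b\ln\Lambda-6)\,\nu\ge(2b\ln\Lambda-2)\,d' .
$$

The middle expression is positive, so the choice $s=\mu$ shows that $d'\ge1$.

Put $t=s/(s+\Theta)$ and $t_k=s_k/(s_k+\Theta)$. Since $|t-t_k|\le|s-s_k|/\Theta$, we obtain $\prod_{k\le d'}|t-t_k|\le(25\Lambda^{-b})^{d'}$. For $s>\Theta_1$, we have instead $1-t\le\Lambda^{-b}$. Therefore, on the whole set $S=\{s/(s+\Theta):s\in\Sigma\}$,

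$$
|t-1|^{d'}\prod_{k\le d'}|t-t_k|\le\delta^{2d'},\qquad\delta=5\Lambda^{-b/2}<1 .
$$

This is (4) with $N=2d'\le2\kappa$.

**Step 4: good scales cost almost nothing.** Apply Theorem 3.2 to $h=f_\Theta/\Theta$, using (9). Points $x,y$ with $\|x-y\|\le R_i$ correspond to arguments of $h$ at distance at most $2\kappa R_i$. The logarithm in that theorem is at most $3\Lambda(R_i)\le\Lambda^4$. Thus

$$
\|G_\Theta(x)-G_\Theta(y)\|\le\omega:=\Lambda^{4C_1}\bigl(5\Lambda^{-b/2}\bigr)^{c_1}.
$$

Since $\Lambda>e$, we can fix an absolute $b$ so large that $\omega\le1$ and the error term in Lemma 3.3, for $T=\Lambda$ and radius $R_{i-1}$, is at most $1/\Lambda$. That lemma then gives $K_{i-1}\le(1+2/\Lambda)K_i$ for every good $i$. Together with (12),

$$
\mathcal K_0(R)\le4\,(1+2/\Lambda)^J\,\Lambda^{1+7b\ln(6d)}\le4e^2\,\Lambda^{1+7b\ln(6d)}\le\Lambda^{C\ln(2d)}.\qquad∎
$$

### A.5 Proof of Theorem 3.4

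**A path of matrices.** Start with $B_0=\operatorname{diag}(1,\rho,\dots,\rho^{m-1})$. For $i=0,\dots,m-2$ in turn, rotate the plane of the current eigenvectors for $\rho^i$ and $\rho^{i+1}$ by $\pi/2$, in $\rho^4$ equal steps. This gives matrices $B_0,\dots,B_N$ with the same spectrum, where $N\le\rho^5$, $B_0e_1=e_1$ and $B_Ne_1=\rho^{m-1}e_1$.

Each step has the form $B_{k+1}=Q^\top B_kQ$, with $\|B_k^{1/2}(Q-I)B_k^{-1/2}\|\le\frac\pi2\rho^{-7/2}$. Hence, for large $\rho$,

$$
-\eta B_k\preceq B_{k+1}-B_k\preceq\eta B_k,\qquad\eta=5\rho^{-7/2}\le1 .
$$

**The function.** Fix a smooth function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define

$$
f(x)=\tfrac12\|x\|^2_{B_0}+\tfrac12\sum_{k=0}^{N-1}\chi\bigl(4^{-k}\|x\|_{B_k}\bigr)\,\langle(B_{k+1}-B_k)x,x\rangle .
$$

Since $\|x\|_{B_{k+1}}\le\sqrt2\|x\|_{B_k}$, the shells on which the cutoffs vary are disjoint and nested. Near any point, $f$ is therefore the sum of $\frac12\|x\|^2_{B_k}$ and the $k$th term, for some $k$.

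Differentiating in the variable $4^{-k}B_k^{1/2}x$ gives $\|B_k^{-1/2}H(x)B_k^{-1/2}-I\|=O(\eta)$ and $M=O(\rho^{3m/2})$. For large $\rho$, Assumption 2.1 thus holds with

$$
\Sigma=\bigcup_{i=0}^{m-1}\rho^i\,[1-\rho^{-3},\,1+\rho^{-3}].
$$

Take $R=4^N$. Then $H(0)=B_0$, and $H(x)=B_N$ for $\|x\|=R$. So $\mathcal K_0(R)\ge\rho^{m-1}$, while $\Lambda(R)=O(N+m\ln\rho)\le\rho^6$.

**The polynomial.** Let $q(s)=\prod_{j=0}^{m-1}(1-s/\rho^j)^{2^j}$, which has degree $2^m-1$. On the $i$th interval, $|1-s/\rho^j|$ is at most $1$ for $j>i$, at most $\rho^{-3}$ for $j=i$, and at most $2\rho^{i-j}$ for $j<i$. Since $\sum_{j<i}2^j(i-j)\le2^{i+1}$, we get $|q(s)|\le(2/\rho)^{2^i}\le\frac12$. ∎

### A.6 Proof of Theorem 4.1

Drop the index $k$, assume $g\ne0$, and put $K=\mathcal K_0(R)$. By induction, the iterates lie in the initial level set. On this convex set, $B/K\preceq H\preceq KB$.

With $q$ from (1), the Krylov subspace contains $-(I-q(B))B^{-1}g$. The vector $h$ is the $B$-orthogonal projection of $-B^{-1}g$ onto this subspace. Hence

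$$
-\langle g,h\rangle=\|h\|_B^2\ge\tfrac34\|g\|^2_{B^{-1}} .
$$

As long as $x+th$ is in the level set, we have $f(x+th)\le f(x)-t(1-Kt/2)\|h\|_B^2$. The ray therefore cannot leave this set before $t=2/K$, and every $t\le1/K$ passes the line search. So $t_k\ge1/(2K)$, and the step decreases $f$ by at least $\frac3{16K}\|g\|^2_{B^{-1}}$.

Strong convexity on the level set gives $f(x)-f^\star\le\frac K2\|g\|^2_{B^{-1}}$. The residual thus contracts by the factor $1-\frac3{8K^2}$. Apply Theorem 3.1. ∎

### A.7 Proof of Theorem 4.2

**The preconditioner.** Put $\xi=\beta/\alpha$ and $\theta=\mu\xi$. Modify the roots of $1-sp(s)/\beta$ as in Step 1 of Section A.4. We obtain a polynomial $\hat q$ of degree $\tau+1$, with roots $s_k\ge\mu$, such that $\hat q(0)=1$ and $|\hat q|\le1-1/\xi$ on $\Sigma$.

Then $\sum_k\mu/s_k\ge1-\hat q(\mu)\ge1/\xi$, so $\hat q(-\theta)\ge2$. Hence $q(s)=\hat q(s-\theta)/\hat q(-\theta)$ satisfies $q(0)=1$ and $|q|\le\frac12$ on $\Sigma+\theta$. Define

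$$
B=H(x_0)+\theta,\qquad P=(I-q(B))B^{-1}.
$$

The matrix $P$ is a polynomial of degree $\tau$ in $H(x_0)$, and $\frac12B^{-1}\preceq P\preceq\frac32B^{-1}$.

Apply Theorem 3.1 to $f+\frac\theta2\|\cdot\|^2$ with $R=9\kappa^2R_0$. Its logarithm (3) is at most $3\Lambda(R_0)$. With $K=\min\{\kappa,(2\tau+2)^{C\ln(3\Lambda(R_0))}\}$, we get $B/K\preceq H+\theta\preceq KB$ on $\mathbb B(x_0,R)$. Since $H\succeq(H+\theta)/(2\xi)$, on this ball

$$
\mu'P^{-1}\preceq H\preceq L'P^{-1},\qquad\mu'=\frac1{4\xi K},\qquad L'=\frac{3K}2. \tag{13}
$$

**The method.** Put $a=\sqrt{\mu'/L'}$ and $v_0=x_0$, and iterate

$$
y_k=\frac{x_k+av_k}{1+a},\qquad x_{k+1}=y_k-\frac1{L'}P\nabla f(y_k),\qquad v_{k+1}=x_k+\frac{x_{k+1}-x_k}a .
$$

Let $\mathcal E_k=f(x_k)-f^\star+\frac{\mu'}2\|v_k-x^\star\|^2_{P^{-1}}$, so that $\mathcal E_0\le2(f(x_0)-f^\star)\le LR_0^2$. The standard analysis of the Fast Gradient Method [15, Section 2.2] gives $\mathcal E_{k+1}\le(1-a)\mathcal E_k$, provided (13) holds on the convex hull of $x_k,y_k,x_{k+1},x^\star$.

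We verify this proviso by induction. Suppose $\mathcal E_k\le LR_0^2$. Since $f$ is $\mu$-strongly convex and $\mu'P^{-1}\succeq\frac\mu{6\kappa}I$, the points $x_k,v_k,y_k$ are within $4\kappa R_0$ of $x^\star$. Also, $\|P\|\le3/(2\mu)$ gives $\|x_{k+1}-y_k\|\le4\kappa^2R_0$. So all four points lie in $\mathbb B(x_0,R)$.

Consequently, $O(K\sqrt\xi\ln(2/\epsilon))$ iterations give the residual $\frac12\epsilon LR_0^2$. Each iteration uses one gradient and $\tau$ products with $H(x_0)$.

**Gradients only.** Replace each product $H(x_0)z$ by $(\nabla f(x_0+tz)-\nabla f(x_0))/t$, which has error at most $\frac12Mt\|z\|^2$. The computation is a fixed finite sequence of Lipschitz operations, with all bounds determined by the given parameters. Its output therefore converges to the exact one as $t\to0$, uniformly over the function class. For sufficiently small $t$, depending only on these parameters and $\epsilon$, the residual is at most $\epsilon LR_0^2$. ∎
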